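# The Optimal Transport Ensemble Kalman Filter Can Have Two Mean-Field Limits in Function Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many feedback control laws make the ensemble Kalman filter exact in the linear Gaussian setting. Taghvaei and Mehta showed that, in finite dimension, optimal transportation singles out one of the resulting filters. This paper examines how far that conclusion extends to a Hilbert space, for signals without process noise. The optimal filter is shown to remain unique if the model operators are bounded and the prior is non-degenerate. Uniqueness fails for fully observed linear advection on the circle with a cubic spline prior clamped at one point. If the ensemble is initialized from the leading modes of this prior, a particle converges to one process for even ensemble sizes and to another for odd sizes. Both limits are exact, obey the same control law, start from the same point, and have the least possible transport cost. For the same example, the time-stepping procedure that defines the filter does not converge uniformly in the number of modes. With independent initial particles, the pathwise propagation of chaos error stays above a constant, for one of the truncations to $n$ and $n+1$ modes, as long as $N\le c\sqrt n$. These failures concern the particle trajectories, and not the approximation of the posterior at a fixed time.

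## I. Introduction

The ensemble Kalman filter (EnKF) and the feedback particle filter (FPF) represent a posterior distribution by particles that move under a feedback control. The mean-field form of such a filter is called *exact* if each particle has the posterior as its conditional law. Exactness leaves the trajectories undetermined, and many exact filters exist.

Taghvaei and Mehta [1] removed this freedom by transporting each posterior optimally to the next one and letting the time step tend to zero. For a linear Gaussian model in $\mathbb R^d$ with a non-singular prior, the outcome is
$$
\bar X_t=m_t+\xi_t,\qquad \dot\xi_t=G_t\xi_t,\qquad G_t\Sigma_t+\Sigma_tG_t=\dot\Sigma_t . \tag{1}
$$
Here $(m_t,\Sigma_t)$ are the mean and covariance of the Kalman filter, and $G_t$ is symmetric. This is the *optimal FPF* [1, Prop. 1]. For $N>d$ particles, [1, Prop. 3] bounds the distance from a particle to its mean-field copy by $C/\sqrt N$, on the event that the initial empirical covariance is bounded below.

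In applications of the EnKF the state is usually a discretized field, and $d$ is a resolution parameter. One would therefore like these results to hold uniformly in $d$, and there are reasons to expect that they do. The empirical mean and covariance of square-root filters satisfy dimension-free bounds. Each optimal transport step also remains well defined in a Hilbert space. The purpose of this paper is to show that the expectation is false.

### A. Contributions of this paper

There is no process noise in any of the results below.

1. **Bounded models.** If the drift and observation operators are bounded and the prior covariance is injective and of trace class, the optimal FPF exists and is unique (Prop. 1).

2. **Two mean-field limits.** For fully observed advection on the circle with a clamped cubic spline prior, uncountably many optimal filters have the same initial condition. The finite-$N$ algorithm of [1], initialized from the leading $N-1$ modes, converges to two of them according to the parity of $N$ (Thm. 1). Non-convergence also occurs along a sequence of finite-dimensional models with non-singular priors (Cor. 1).

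3. **Lower bounds.** For the truncations of this example, neither the time-stepping limit nor pathwise propagation of chaos is uniform in the number $n$ of modes. A small pathwise error for both $n$ and $n+1$ modes requires $N>c\sqrt n$, although the effective dimension is less than $1.2$ (Thm. 2).

### B. Literature survey

The family of exact control laws is reviewed in [2]. A different selection principle, based on exactness beyond Gaussian priors, is given in [3]. Dimension-free estimates for the moments of square-root updates appear in [4], [5]. Quantitative propagation of chaos for transport filters, in discrete time and finite dimension, is proved in [6].

Optimal maps between Gaussian measures on a Hilbert space are constructed in [7]. Minimizing kinetic energy under marginal constraints goes back to [8], and minimizing processes exist in great generality [9]. Equation (1) is the real form of Uhlmann's parallel transport [10], and its finite-dimensional holonomy is studied in [11]. For specially constructed rough vector fields, it is known that smooth approximation need not select a unique solution of the transport equation [12]. I am not aware of an earlier example in which the flow (1) is non-unique along a curve of non-degenerate Gaussian measures.

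The closest precedent for the parity effect is the indeterminate Stieltjes moment problem. There, even and odd convergents of a continued fraction lead to different self-adjoint extensions of a Jacobi matrix; see [13]. The matrix that arises here is dense, and it is handled with the classical inversion formula for Cauchy matrices [14]. Linear advection is a standard test problem for the EnKF [15], and initialization from the leading modes is the scheme of [16].

### C. Paper outline

Sec. II formulates the optimal FPF in a Hilbert space and treats bounded models. Sec. III presents the example, and Sec. IV the lower bounds. All proofs are collected in the appendices.

**Notation:** $\|\cdot\|$ is the norm of a vector or the operator norm, and $\|\cdot\|_F$ is the Hilbert–Schmidt norm. The standard basis of $\ell^2$ is $(e_k)$, and $P_n$ projects onto the first $n$ coordinates. The sequence $g=(g_k)$ is i.i.d. standard normal. For a Hilbert–Schmidt operator $F$ defined on $\ell^2$, the series $Fg=\sum_k g_kFe_k$ converges in mean square, and $\mathsf E\|Fg\|^2=\|F\|_F^2$. Constants $c,C>0$ may change from line to line.

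## II. The Optimal FPF in a Hilbert Space

### A. Preliminaries

On a real separable Hilbert space $\mathcal H$, consider the model
$$
dX_t=AX_t\,dt,\qquad dZ_t=HX_t\,dt+dW_t,\qquad X_0\sim\mathcal N(0,\Sigma_0).
$$
The process $W$ is a cylindrical Wiener process and $\Sigma_0$ is of trace class. The posterior is $\mathcal N(m_t,\Sigma_t)$, where
$$
\dot\Sigma_t=A\Sigma_t+\Sigma_tA^*-\Sigma_tH^*H\Sigma_t . \tag{2}
$$

As in [1], a filter is written as $m_t+\xi_t$, with an *error process* $\xi$ that is independent of the observations. The transport cost of a time step is the squared increment of $m$, which is fixed, plus the mean squared increment of $\xi$. This leads to the following definition.

**Definition 1.** An error process with absolutely continuous paths is *exact* if $\xi_t\sim\mathcal N(0,\Sigma_t)$ for all $t$. It is *optimal* if it is exact and, for every $T$, minimizes
$$
J_T(\xi)=\mathsf E\int_0^T\|\dot\xi_t\|^2dt
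$$
among exact error processes.

At a fixed time, take an orthonormal eigenbasis of $\Sigma_t$, with eigenvalues $\lambda_k$. In this basis the control law (1) has the entries
$$
G_{kl}=\frac{(\dot\Sigma_t)_{kl}}{\lambda_k+\lambda_l}. \tag{3}
$$
Entries with $\lambda_k=\lambda_l=0$ are not needed. Put $\kappa(t)=\sum_{k,l}G_{kl}^2\lambda_l$. If $\kappa(t)<\infty$ and $\xi_t\sim\mathcal N(0,\Sigma_t)$, then $G_t\xi_t$ is defined by a series that converges in mean square, and $\mathsf E\|G_t\xi_t\|^2=\kappa(t)$.

The next lemma is the Gaussian form of a standard orthogonality identity in optimal transport.

**Lemma 1.** Suppose that $\Sigma_t$ is injective and continuously differentiable in trace norm, and that $\kappa$ is locally bounded. Every exact error process with $J_T(\xi)<\infty$ satisfies
$$
J_T(\xi)=\int_0^T\kappa(t)\,dt+\mathsf E\int_0^T\|\dot\xi_t-G_t\xi_t\|^2dt .
$$

Thus, if (1) has an exact solution, the optimal processes are precisely its exact solutions. The control law is always unique. The question is whether it determines the motion.

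### B. Bounded models

**Proposition 1.** Let $A$ and $H$ be bounded, and let $\Sigma_0$ be injective and of trace class. For each $\xi_0\sim\mathcal N(0,\Sigma_0)$, exactly one optimal error process starts from $\xi_0$.

Appendix A contains the proofs of Lemma 1 and Prop. 1.

## III. The Return of Non-Uniqueness

### A. The advection model

Let $\mathcal H=L^2(\mathbb R/\mathbb Z)$, and fix $\gamma,h\ge0$. The model is
$$
dX_t=-(\partial_x+\gamma)X_t\,dt,\qquad dZ_t=hX_t\,dt+dW_t. \tag{4}
$$
Hence $X_t=e^{-\gamma t}S_tX_0$, where $(S_tf)(x)=f(x-t)$.

The prior is integrated Brownian motion on $[0,1]$, conditioned to have zero value and slope at $x=1$. Its covariance $\Sigma_0$ has eigenvalues $1/\mu_k$ and orthonormal eigenfunctions $\phi_k$, where
$$
\phi_k''''=\mu_k\phi_k,\qquad \phi_k=\phi_k'=0\ \text{ at }x=0,1. \tag{5}
$$
The operator $\Sigma_0$ is injective, $\mu_k$ is of order $k^4$, and $\mu_1\approx500.6$. Its trace is $\int_0^1x^3(1-x)^3dx/3=1/420$.

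Since $\|\phi_k'\|^2\le\|\phi_k\|\|\phi_k''\|=\mu_k^{1/2}$,
$$
\sum_k\mu_k^{-1}\|\phi_k'\|^2<\infty. \tag{6}
$$
So the signal lies almost surely in $H^1(\mathbb R/\mathbb Z)$, the domain of the drift.

The posterior covariance has eigenfunctions $S_t\phi_k$ and eigenvalues
$$
\lambda_k(t)=\frac{e^{-2\gamma t}}{\mu_k+\tau(t)},\qquad \tau(t)=h^2\int_0^te^{-2\gamma s}ds. \tag{7}
$$
Define $F_t:\ell^2\to\mathcal H$ by $F_te_k=\lambda_k(t)^{1/2}S_t\phi_k$, so that $\Sigma_t=F_tF_t^*$. Formula (3) becomes
$$
G_{kk}=\frac{\dot\lambda_k}{2\lambda_k},\qquad G_{kl}=\frac{\lambda_k-\lambda_l}{\lambda_k+\lambda_l}\langle\phi_k,\phi_l'\rangle\quad(k\ne l). \tag{8}
$$
By (6), $F_t$ is continuously differentiable in the Hilbert–Schmidt norm and $\kappa$ is bounded. Lemma 1 therefore applies.

### B. Finite-$N$ implementation

Let $\Sigma_t^n=F_tP_nF_t^*$. This is the solution of (2) for the prior truncated to $n$ modes. The optimal FPF for a singular covariance [1, Sec. III-D] has no noise term here. It is given by (1) and (8), with $\lambda_k=0$ for $k>n$.

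Substitute $\xi_t=F_tu(t)$ with $u(t)\in\mathbb R^n$. The coordinates $k>n$ of (1) hold automatically. The others read $\dot u=\Omega_n(t)u$, where $\Omega_n=P_n\Omega P_n$ and
$$
\Omega_{kl}(t)=\frac{2\sqrt{\lambda_k(t)\lambda_l(t)}}{\lambda_k(t)+\lambda_l(t)}\,\langle\phi_k,\phi_l'\rangle. \tag{9}
$$
This matrix is skew-symmetric. Let $U_t^n$ be the orthogonal propagator of $\Omega_n(t)$ on $\ell^2$. The optimal error process of rank $n$ is
$$
\xi_t^n=F_tU_t^nP_ng .
$$
The derivation of (7)–(9) applies equally to any prior of finite rank whose eigenfunctions lie in $H^1$.

The finite-$N$ algorithm [1, Sec. III-E] uses the empirical mean and covariance in the control law, and these solve the Kalman filter equations. Put $n=N-1$ and, following [16], initialize
$$
X_0^i=\sum_{k\le n}\sqrt{n/\mu_k}\;Q_{ik}\,\phi_k,\qquad i=1,\dots,N. \tag{10}
$$
Here $Q$ is uniformly distributed among the $N\times n$ matrices with orthonormal columns of sum zero. The empirical covariance at time $t$ is then $\Sigma_t^n$, and the empirical mean is the projection of $m_t$ onto its range. Both converge as $N\to\infty$. The error process of a particle is its deviation from the empirical mean.

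### C. Main result

In the following theorem, the labels $\mathrm o$ and $\mathrm e$ refer to odd and even $n=N-1$. Its proof occupies Appendices B and C.

**Theorem 1.** Consider the model (4)–(5), with any $\gamma,h\ge0$. There are error processes $\xi^{\mathrm o}$ and $\xi^{\mathrm e}$, both measurable linear functions of their common initial value $\xi_0=F_0g$, with the following properties.

(i) *Two limits.* For each $T$, as $n\to\infty$ with parity $p\in\{\mathrm o,\mathrm e\}$,
$$
\sup_{t\le T}\mathsf E\|\xi_t^n-\xi_t^p\|^2\to0 .
$$
Under a suitable coupling, the same holds for the error process of any one particle of the finite-$N$ algorithm initialized by (10).

(ii) *Optimality.* Both processes are exact, solve (1), and are optimal.

(iii) *Non-uniqueness.* The distance
$$
\delta(t)=\big(\mathsf E\|\xi_t^{\mathrm o}-\xi_t^{\mathrm e}\|^2\big)^{1/2}
$$
is positive for all sufficiently small $t>0$. Whenever $\delta(t)>0$, the pairs $(\xi_0,\xi^{\mathrm o}_t)$ and $(\xi_0,\xi^{\mathrm e}_t)$ have different laws. Moreover, uncountably many optimal error processes start from $\xi_0$.

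(iv) *Size of the gap.* If $h=0$, then
$$
\liminf_{T\to\infty}\frac1T\int_0^T\frac{\delta(t)^2}{\operatorname{Tr}\Sigma_t}\,dt>\frac12 .
$$

**Remark 1.** A real skew-symmetric matrix of odd order has a null vector. This fact alone proves nothing about the limit: the null vector might escape to high modes, or the matrices of even order might have eigenvalues that tend to zero. The proof excludes both possibilities. The odd and even sections of $\Omega(0)$ then converge to two skew-adjoint extensions of the same matrix, only one of which has a kernel.

**Remark 2.** The optimization itself creates the ambiguity. For (4), the usual square-root filter has the error process
$$
\xi_t=e^{-\gamma t}S_t\,(I+\tau(t)\Sigma_0)^{-1/2}\xi_0 , \tag{11}
$$
which is exact and depends continuously on $\Sigma_0$. Optimal transport adds the rotation generated by (9), and this rotation has no unique limit.

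The effect also appears within the hypotheses of [1, Prop. 1], as shown in Appendix D.

**Corollary 1.** Fix $t$ with $\delta(t)>0$. There is a sequence of Fourier–Galerkin truncations of (4), with priors that are positive definite on their finite-dimensional state spaces, such that:

(i) the prior covariances converge to $\Sigma_0$ in trace norm;

(ii) the laws of $(\xi_0,\xi_t)$ under the optimal FPF do not converge.

For $\gamma>0$ these models are stable, and hence detectable and stabilizable.

## IV. Error Analysis: Lower Bounds

Two approximations of the rank-$n$ mean-field filter are considered.

The first is the time-stepping procedure of [1, Sec. III-B]. Given a partition of $[0,t]$, start from $\xi_0^n$ and apply at each step a linear optimal transport map between the successive laws $\mathcal N(0,\Sigma^n_{t_j})$. Call the result $\hat\xi_t^n$, and put
$$
\operatorname{err}_{\rm step}(n)=\big(\mathsf E\|\hat\xi_t^n-\xi_t^n\|^2\big)^{1/2}.
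$$

The second is the finite-$N$ algorithm with i.i.d. initial particles $X_0^i\sim\mathcal N(0,\Sigma_0^n)$. Let $\bar X^i$ be the rank-$n$ mean-field filter started from $X_0^i$, and put
$$
\operatorname{err}_{\rm chaos}(n,N)=\big(\mathsf E\|X_t^i-\bar X_t^i\|^2\big)^{1/2}.
$$

The following bounds are established in Appendix E.

**Theorem 2.** Consider the model (4)–(5), and fix $t$ with $\delta(t)>0$.

(i) For every partition of $[0,t]$,
$$
\liminf_{n\to\infty}\ \max\{\operatorname{err}_{\rm step}(n),\operatorname{err}_{\rm step}(n+1)\}\ge\delta(t)/2 .
$$

(ii) There is $c=c(t,\gamma,h)>0$ such that, whenever $2\le N\le c\sqrt n$,
$$
\max\{\operatorname{err}_{\rm chaos}(n,N),\operatorname{err}_{\rm chaos}(n+1,N)\}\ge\delta(t)/4 .
$$

**Remark 3.** Part (ii) does not contradict [1, Prop. 3], which assumes $N>d$ and allows a constant that depends on the model. It rules out a dimension-free version of that result, with any rate tending to zero. The effective dimension $\operatorname{Tr}\Sigma_0^n/\|\Sigma_0^n\|$ is below $1.2$ for every $n$, so it does not control this error.

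For the filter (11), in contrast, the error processes of the particles converge at the rate $N^{-1/2}$ uniformly in $n$. This follows from the Lipschitz continuity of $\Sigma\mapsto(I+\tau\Sigma)^{-1/2}$ and the Hilbert–Schmidt convergence of the sample covariance.

## V. Conclusions & Directions for Future Work

Without process noise, optimal transportation selects a unique filter for bounded linear models with non-degenerate priors. For advection it can fail to do so, and the parity of the ensemble size then decides the limiting trajectories. Three questions are left open.

1. The example has no process noise. It would be useful to know which noises restore uniqueness.
2. The limits of i.i.d. ensembles and of the time-stepping procedure, applied to the untruncated prior, are not identified here.
3. The order $\sqrt n$ in Thm. 2(ii) is not claimed to be sharp.

## Appendix A: Proofs of Lemma 1 and Prop. 1

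*Proof of Lemma 1.* For almost every $t$, we have $\mathsf E\|\dot\xi_t\|^2<\infty$ and $\dot\Sigma_t=\mathsf E[\dot\xi_t\otimes\xi_t+\xi_t\otimes\dot\xi_t]$. Fix such a $t$. In an eigenbasis of $\Sigma_t$, put $D_{kl}=\mathsf E[(\dot\xi_t)_k(\xi_t)_l]$. Then
$$
D_{kl}+D_{lk}=(\lambda_k+\lambda_l)G_{kl}.
$$
Bessel's inequality gives $\sum D_{kl}^2/\lambda_l\le\mathsf E\|\dot\xi_t\|^2$, so $\sum G_{kl}D_{kl}$ converges absolutely. By the symmetry of $G$,
$$
\mathsf E\langle\dot\xi_t,G_t\xi_t\rangle=\sum_{k,l}G_{kl}D_{kl}=\tfrac12\sum_{k,l}G_{kl}^2(\lambda_k+\lambda_l)=\kappa(t).
$$
Expand $\mathsf E\|\dot\xi_t-G_t\xi_t\|^2$ and integrate. ∎

*Proof of Prop. 1.* Put $A_t=A-\frac12\Sigma_tH^*H$, and let $\Phi_t$ be its bounded invertible propagator. Let $F_0:\ell^2\to\mathcal H$ send $e_k$ to the $k$-th eigenvector of $\Sigma_0$, scaled by the square root of its eigenvalue. Set $F_t=\Phi_tF_0$. Then $\Sigma_t=F_tF_t^*$, and $F_t$ is injective with dense range.

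In the singular bases of $F_t$, define
$$
(\Omega_t)_{kl}=\tfrac12w_{kl}\,(A_t^*-A_t)_{kl},\qquad w_{kl}=\frac{2\sqrt{\lambda_k\lambda_l}}{\lambda_k+\lambda_l}.
$$
The matrix $w$ is the Gram matrix of the unit vectors $\sqrt{2\lambda_k}\,e^{-\lambda_ks}$ in $L^2(0,\infty)$. Entrywise multiplication by such a matrix does not increase the operator norm. Hence $\Omega_t$ is skew-adjoint, with $\|\Omega_t\|\le\|A_t\|$.

It is the only bounded solution of
$$
F_t^*F_t\,\Omega_t+\Omega_t\,F_t^*F_t=F_t^*(A_t^*-A_t)F_t,
$$
and is therefore weakly continuous in $t$. From (3) and $\dot\Sigma_t=A_t\Sigma_t+\Sigma_tA_t^*$, we get
$$
G_tF_t=A_tF_t+F_t\Omega_t .
$$
In particular, $\kappa$ is locally bounded.

Any exact process can be written as $\xi_t=F_tu(t)$. The $u_k(t)$ are the standardized coordinates of $\Phi_t^{-1}\xi_t$, and are i.i.d. standard normal at each time. By the last display, (1) is equivalent to $\dot u_k=(\Omega_tu)_k$ for all $k$.

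Let $O_t$ be the orthogonal propagator of $\Omega_t$. Then $u(t)=O_tu(0)$ gives an exact solution. Conversely, take any exact solution and any square-integrable random variable $\eta$. The vector $\mathsf E[\eta u(t)]$ is bounded in $\ell^2$ and solves the same linear equation. It therefore equals $O_t\mathsf E[\eta u(0)]$. Since $\eta$ is arbitrary, $u(t)=O_tu(0)$. Lemma 1 completes the proof. ∎

## Appendix B: The Finite Sections of $\Omega(0)$

In this appendix, $\Omega=\Omega(0)$ and $\Omega_n=\Omega_n(0)$.

**Lemma 2.** There are skew-adjoint operators $\Omega^{\mathrm o},\Omega^{\mathrm e}$ on $\ell^2$ such that $e^{t\Omega_n}\to e^{t\Omega^p}$ strongly, locally uniformly in $t$, as $n\to\infty$ with parity $p$. The operator $\Omega^{\mathrm e}$ has a bounded inverse. The kernel of $\Omega^{\mathrm o}$ is spanned by the vector $z$ in (16) below.

*Proof.* There are five steps.

**Step 1: The matrix.** Put
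$$
c_\pm(y)=\sin y\cosh y\pm\cos y\sinh y,\qquad \mu=16y^4 .
$$
Solve (5) separately for functions that are symmetric and antisymmetric about $x=\frac12$. The characteristic equations are $c_+(y)=0$ and $c_-(y)=0$, that is, $\tan y=\mp\tanh y$. Their positive roots alternate. Thus $\mu_k=16y_k^4$, with odd $k$ belonging to $c_+$ and even $k$ to $c_-$, and
$$
y_k=(2k+1)\pi/4+O(e^{-\pi k}). \tag{12}
$$

The function $\mu_k\phi_k^2+(\phi_k'')^2-2\phi_k'\phi_k'''$ has derivative zero and integral $4\mu_k$. We may therefore choose signs so that $\phi_k''(0)=2\sqrt{\mu_k}$. Integration by parts gives
$$
(\mu_k-\mu_l)\langle\phi_k,\phi_l'\rangle=-\big[\phi_k''\phi_l''\big]_0^1 .
$$
Consequently,
$$
\langle\phi_k,\phi_l'\rangle=\frac{8\sqrt{\mu_k\mu_l}}{\mu_k-\mu_l}\quad\text{if }k-l\text{ is odd}, \tag{13}
$$
and the inner product is zero otherwise.

For the rest of this proof, $k$ is odd, $l$ is even, and $\nu_j=\mu_j^2$. Listing the odd coordinates first, (9) and (13) give
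$$
\Omega=16\begin{pmatrix}0&B\\-B^\top&0\end{pmatrix},\qquad B_{kl}=\frac{\mu_k\mu_l}{\nu_k-\nu_l}.
$$
Let $B_n$ be the section with $k,l\le n$. It is square for even $n$, and has one extra row for odd $n$.

**Step 2: An explicit left inverse.** Define
$$
\rho_n(x)=\frac{\prod_{l\le n}(1-x/\nu_l)}{\prod_{k\le n}(1-x/\nu_k)},\qquad
a_k^n=\lim_{x\to\nu_k}\Big(1-\frac x{\nu_k}\Big)\rho_n(x),\qquad
b_l^n=\frac1{\nu_l\rho_n'(\nu_l)} .
$$
The partial fraction expansion is
$$
\rho_n(x)=\rho_n(\infty)+\sum_{k\le n}\frac{a_k^n\nu_k}{\nu_k-x}. \tag{14}
$$
Take its divided difference at two zeros $\nu_l,\nu_{l'}$, or its derivative if $l=l'$. Multiplying by $\mu_l\mu_{l'}$ yields
$$
\sum_{k\le n}B_{kl}\,a_k^n\,B_{kl'}=\mathbf 1_{l=l'}/b_l^n .
$$
So the matrix $L_n$ with entries $(L_n)_{lk}=b_l^nB_{kl}a_k^n$ satisfies $L_nB_n=I$.

For odd $n$, we have $\rho_n(\infty)=0$. Evaluating (14) at $\nu_l$ shows that $B_n^\top z^n=0$, where $z_k^n=a_k^n\mu_k$. Thus $\Omega_n$ is invertible on $\mathbb R^n$ for even $n$, and its kernel there is spanned by $z^n$ for odd $n$.

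**Step 3: The limiting weights.** The functions $c_+(y)/(2y)$ and $3c_-(y)/(2y^3)$ are entire of order $1/4$ in $\mu$, and equal $1$ at $\mu=0$. Their zeros are eigenvalues of (5). They are simple, because $c_+'=2\cos y\cosh y$ and $c_-'=2\sin y\sinh y$. Hadamard's factorization theorem gives
$$
f(\mu):=\frac{\prod_l(1-\mu/\mu_l)}{\prod_k(1-\mu/\mu_k)}=\frac{3c_-(y)}{y^2c_+(y)} .
$$
The same derivative formulas give
$$
\lim_{\mu\to\mu_k}\Big(1-\frac\mu{\mu_k}\Big)f(\mu)=\frac{12\tanh y_k}{y_k^3},\qquad
\frac1{\mu_lf'(\mu_l)}=\frac43\,y_l\coth y_l .
$$
Replacing $y$ by $e^{i\pi/4}y$, we find
$$
f(-\mu_j)=\frac{3\theta_j}{y_j^2},\qquad
\theta_j=\frac{\sinh(\sqrt2y_j)-\sin(\sqrt2y_j)}{\sinh(\sqrt2y_j)+\sin(\sqrt2y_j)} .
$$

The limit $\rho=\lim\rho_n$ satisfies $\rho(\mu^2)=f(\mu)f(-\mu)$. Its weights, defined as in Step 2, are therefore
$$
a_k=\frac{72\,\theta_k\tanh y_k}{y_k^5},\qquad b_l=\frac{8\,y_l^3\coth y_l}{9\,\theta_l}. \tag{15}
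$$
Put $L_{lk}=b_lB_{kl}a_k$, and define $z\in\ell^2$ by
$$
z_k=a_k\mu_k=1152\,\frac{\theta_k\tanh y_k}{y_k},\qquad z_l=0. \tag{16}
$$
By (12), $|\nu_k-\nu_l|\ge c|k-l|\max(k,l)^7$. With (15), this gives $|L_{lk}|\le C/(k|k-l|)$. Hence
$$
\sum_lL_{lk}^2\le Ck^{-2},\qquad \sum_kL_{lk}^2\le Cl^{-2}. \tag{17}
$$

**Step 4: No mass remains at the cutoff.** For $0<x\le\nu_n$, let
$$
q_n(x)=\prod_{i\ge1}\frac{1-x/\nu_{n+2i}}{1-x/\nu_{n+2i-1}}\ \ge1 .
$$
Then $\rho_n=\rho/q_n$ for even $n$, and $\rho_n=\rho q_n$ for odd $n$. Therefore
$$
a_k^n=a_k\,q_n(\nu_k)^{\mp1},\qquad b_l^n=b_l\,q_n(\nu_l)^{\pm1}, \tag{18}
$$
with the upper signs for even $n$. For fixed $x$, $q_n(x)\to1$.

Take $n$ large. By (12), the sequence $1/\nu_j$ is convex for $j\ge n$. The sequence $s_j=-\log(1-x/\nu_j)$, $j>n$, is then convex and decreases to zero. Its differences $d_j=s_j-s_{j+1}$ decrease, so
$$
2\log q_n(x)=2(d_{n+1}+d_{n+3}+\cdots)\le d_{n+1}+s_{n+1}.
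$$
The sequence $1-x/\nu_j$ is concave for $j\ge n$ and non-negative at $j=n$. This implies $d_{n+1}\le\log2$. It follows that
$$
q_n(\nu_j)^2\le\frac2{1-\nu_j/\nu_{n+1}}\le\frac{Cn}{n+1-j},\qquad j\le n. \tag{19}
$$

By (18), $|(L_n)_{lk}|\le|L_{lk}|\,q_n(\nu_j)$, where $j=l$ for even $n$ and $j=k$ for odd $n$. By (17) and (19), the squares of the entries with $j>n/2$ sum to at most
$$
C\sum_{n/2<j\le n}\frac1{j^2}\cdot\frac n{n+1-j}=O\Big(\frac{\log n}n\Big).
$$
For $j\le n/2$ the factor $q_n(\nu_j)$ is bounded, and dominated convergence applies. The same argument applies to $z_k^n=z_kq_n(\nu_k)$. Extending by zeros, we obtain
$$
\|L_n-L\|_F\to0,\qquad\text{and}\qquad \|z^n-z\|\to0\ \text{ along odd }n. \tag{20}
$$

**Step 5: Convergence of the resolvents.** Let $E_n$ be the orthogonal projection onto $z^n$ for odd $n$, and zero for even $n$. Define the skew-symmetric operator
$$
K_n=\frac1{16}(I-E_n)\begin{pmatrix}0&-L_n^\top\\L_n&0\end{pmatrix}(I-E_n).
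$$
We have $L_nB_n=I$, and $B_nL_n$ is the identity on the range of $B_n$. These two facts give $K_n\Omega_n=P_n-E_n$. So $K_n$ is the pseudo-inverse of $\Omega_n$, and
$$
(I-\Omega_n)^{-1}P_n=E_n+K_n(K_n-I)^{-1}.
$$

By (20), $E_n\to E^p$ and $K_n\to K^p$ in norm along each parity. Hence $(I-\Omega_n)^{-1}$ converges strongly to
$$
\mathcal R^p=E^p+K^p(K^p-I)^{-1}.
$$
By (9), each column $\Omega e_j$ lies in $\ell^2$, so $\Omega_ne_j\to\Omega e_j$. Therefore $\mathcal R^p(e_j-\Omega e_j)=e_j$, and $\mathcal R^p$ has dense range. If $E^pv=0$ and $K^pv=0$, then $(\mathcal R^p)^*v=0$, and so $v=0$.

Thus $K^p$ is skew-adjoint and injective on $\ker E^p$. Define $\Omega^p$ as its inverse on that subspace, and as zero on the range of $E^p$. This operator is skew-adjoint, and $(I-\Omega^p)^{-1}=\mathcal R^p$. For contraction semigroups, strong convergence of the resolvents at $1$ implies locally uniform strong convergence of the semigroups (Trotter–Kato, [17, Thm. III.4.8]). Finally, $E^{\mathrm e}=0$ and $E^{\mathrm o}$ projects onto $z$. ∎

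## Appendix C: Proof of Thm. 1

**Part (i).** Put $V(t)=\Omega(t)-\Omega(0)$. The first factor in (9) equals
$$
\operatorname{sech}\Big(\frac12\log\frac{\mu_k+\tau}{\mu_l+\tau}\Big).
$$
Its derivative in $\tau$ has modulus at most $|\mu_k-\mu_l|/(4\mu_k\mu_l)$. By (13),
$$
|V_{kl}(t)-V_{kl}(s)|\le\frac{2|\tau(t)-\tau(s)|}{\sqrt{\mu_k\mu_l}} .
$$
So $V(t)$ is skew-adjoint, Hilbert–Schmidt and continuous. Also, $P_nV(t)P_n\to V(t)$ in norm, locally uniformly in $t$.

Define $U^p$ by
$$
U_t^p=e^{t\Omega^p}+\int_0^te^{(t-s)\Omega^p}V(s)U_s^p\,ds. \tag{21}
$$
The operator $e^{-t\Omega^p}U_t^p$ is the propagator of a bounded, strongly continuous, skew-adjoint generator. Hence $U_t^p$ is orthogonal. Set $\xi_t^p=F_tU_t^pg$. This is a function of $\xi_0$, since $g_k=\sqrt{\mu_k}\langle\phi_k,\xi_0\rangle$.

The operator $U_t^n$ satisfies (21) with $\Omega_n(0)$ and $P_nVP_n$. Lemma 2 and Grönwall's inequality give $U_t^n\to U_t^p$ strongly, locally uniformly in $t$. The adjoints converge in the same sense, because all these operators are orthogonal. By dominated convergence,
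$$
\sup_{t\le T}\mathsf E\|\xi_t^n-\xi_t^p\|^2\le\sum_k\mu_k^{-1}\sup_{t\le T}\big\|P_n(U_t^n)^*e_k-(U_t^p)^*e_k\big\|^2\to0 .
$$

For a particle in (10), the vector $u(0)$ is uniform on the sphere of radius $n/\sqrt N$ in $\mathbb R^n$. Realize its direction as $P_ng/\|P_ng\|$. The mean squared distance between its error process and $\xi_t^n$ is then
$$
\frac{\operatorname{Tr}\Sigma_t^n}{n}\;\mathsf E\Big(\frac n{\sqrt N}-\|P_ng\|\Big)^2=O(1/n).
$$

**Part (ii).** Exactness follows from the orthogonality of $U_t^p$. Let $\Lambda_t=G_tF_t$, and let $\Lambda_t^n$ be its rank-$n$ counterpart. Then
$$
F_tU_t^nP_n=F_0P_n+\int_0^t\Lambda_s^nU_s^n\,ds .
$$
By (8), the entries of $\Lambda_s^n$ and $\Lambda_s$ agree for $k,l\le n$. Both are bounded in modulus by
$$
\mu_l^{-1/2}\big(|\langle\phi_k,\phi_l'\rangle|+C\mathbf 1_{k=l}\big),
$$
which is square-summable by (6). We may therefore pass to the limit in the Hilbert–Schmidt norm, and obtain
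$$
\xi_t^p=\xi_0+\int_0^tG_s\xi_s^p\,ds .
$$
Lemma 1 gives optimality.

**Part (iii).** Write $U^p(t,s)=U_t^p(U_s^p)^*$. For any $s\ge0$, (21) gives
$$
U^p(s+\epsilon,s)z=e^{\epsilon\Omega^p}z+\epsilon V(s)z+o(\epsilon).
$$
Suppose that $U^{\mathrm o}(s+\epsilon,s)=U^{\mathrm e}(s+\epsilon,s)$ along a sequence $\epsilon\downarrow0$. Since $\Omega^{\mathrm o}z=0$, it follows that $e^{\epsilon\Omega^{\mathrm e}}z-z=o(\epsilon)$ along this sequence. Then $\langle z,\Omega^{\mathrm e}v\rangle=0$ for every $v$ in the domain of $\Omega^{\mathrm e}$. This is impossible, because $\Omega^{\mathrm e}$ is onto and $z\ne0$. So the two propagators differ for all small $\epsilon>0$.

Take $s=0$. Since $F_t$ is injective, $\delta(t)=\|F_t(U_t^{\mathrm o}-U_t^{\mathrm e})\|_F$ is positive for small $t>0$. Since $F_0^*$ has dense range, the cross-covariances $F_tU_t^pF_0^*$ differ whenever $\delta(t)>0$.

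Next, use the odd propagator up to time $s$ and the even propagator afterwards. The resulting process is exact and solves (1), so it is optimal. Two such processes with switching times $s<s'$ differ immediately after $s$.

**Part (iv).** For $h=0$, we have $e^{\gamma t}S_{-t}\xi_t^p=F_0e^{t\Omega^p}g$. By the mean ergodic theorem, the time averages of $F_0e^{t\Omega^p}$ converge to $F_0E^p$ in the Hilbert–Schmidt norm. Jensen's inequality bounds the lower limit in (iv) from below by
$$
\frac{\|F_0E^{\mathrm o}\|_F^2}{\operatorname{Tr}\Sigma_0}\ge\frac{420}{\mu_1}\cdot\frac{z_1^2}{\|z\|^2}.
$$

Put $\zeta=z/1152$. From $2.36<y_1<2.37$, we get $420/\mu_1>0.83$ and $\zeta_1^2>0.18$. For $k=2j-1\ge3$, we have $y_k>(j-\frac14)\pi$ and $\theta_k<1.002$. Hence
$$
\sum_{k\ge3}\zeta_k^2\le\frac{1.005}{\pi^2}\int_{3/2}^\infty\frac{dx}{(x-\frac14)^2}<0.09 .
$$
The lower bound exceeds $0.83\cdot\frac23>\frac12$. ∎

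## Appendix D: Proof of Cor. 1

We first write (9) without reference to an eigenbasis. Suppose that the prior covariance is $\Xi_0\Xi_0^*$, where $\Xi_0:\mathbb R^r\to H^1$ is injective. Put
$$
M=\Xi_0^*\Xi_0,\qquad Y=\Xi_0^*\partial_x\Xi_0,\qquad R_s=(I+\tau(s)M)^{-1/2},
$$
with adjoints taken in $L^2$. Set $M_s=R_sMR_s$ and $Y_s=R_sYR_s$. The optimal FPF carries $\Xi_0v$ to $\Xi_tv$, where $O_0=I$ and
$$
\Xi_t=e^{-\gamma t}S_t\Xi_0R_tO_t,\qquad \dot O_s=\omega_sO_s,\qquad M_s\omega_s+\omega_sM_s=2Y_s. \tag{22}
$$
Indeed, diagonalizing $M$ turns (22) into (7) and (9). In particular, the cross-covariance $\mathsf E[\xi_t\otimes\xi_0]=\Xi_t\Xi_0^*$ depends continuously on $\Xi_0$.

Let $\Pi_K$ project onto the trigonometric polynomials of degree at most $K$. This space is invariant under the drift of (4). On it, consider the positive definite prior
$$
\Sigma^{n,K,\epsilon}=\Pi_K\Sigma_0^n\Pi_K+\epsilon\Pi_K .
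$$

Fix $n$ and $K$, and let $\epsilon\downarrow0$. The eigenvectors do not change. The entries of (9) that link the range of $\Pi_K\Sigma_0^n\Pi_K$ to its kernel tend to zero, as do the variances in the kernel. So the cross-covariance converges to that for $\epsilon=0$.

Now let $K\to\infty$. Since $\Pi_K\phi_k\to\phi_k$ in $H^1$, (22) shows that the cross-covariance converges to that of $\xi^n$.

Choose $K_n\ge n$, and then $\epsilon_n>0$, so that the prior is within $1/n$ of $\Sigma_0^n$ in trace norm and the cross-covariance is within $1/n$ of that of $\xi^n$. By Thm. 1, the cross-covariances have different limits along odd and even $n$. The laws are centered Gaussian, so they do not converge. ∎

## Appendix E: Proof of Thm. 2

**Part (i).** Consider a step from $s$ to $s'$, and put $T=F_{s'}^*F_s$. In the coordinates $u$, a linear optimal map is a matrix $Q_n\in O(n)$ that maximizes $\operatorname{Tr}(Q_n^*P_nTP_n)$. Extend it to $\ell^2$ by the identity.

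The operator $T$ is of trace class, injective, and has dense range. Its polar decomposition is therefore $T=Q_\infty|T|$ with $Q_\infty$ orthogonal. Since $P_nTP_n\to T$ in trace norm, $\operatorname{Tr}(Q_n^*T)\to\operatorname{Tr}|T|$. Hence
$$
\big\|(Q_n-Q_\infty)|T|^{1/2}\big\|_F^2=2\operatorname{Tr}|T|-2\operatorname{Tr}(Q_n^*T)\to0 .
$$
Thus $Q_n\to Q_\infty$ strongly, and so do the adjoints.

Composing the finitely many steps, we see that $\hat\xi_t^n$ converges in mean square along the full sequence. On the other hand, the root mean square distance between $\xi_t^n$ and $\xi_t^{n+1}$ tends to $\delta(t)$. The triangle inequality gives the claim.

**Part (ii).** Couple the two systems by taking $X_0^i=F_0P_ng^i$ and $X_0^i=F_0P_{n+1}g^i$, with the same independent copies $g^i$ of $g$. Primes denote the second system. Put $r=N-1$, and take $c\le1$, so that $n\ge4r$ and $r^4\le c^4n^2$.

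1) *The particle systems are close.* Express the deviations from the empirical mean in an orthonormal basis of the vectors in $\mathbb R^N$ with sum zero, and divide by $\sqrt r$. They evolve by (22), with
$$
\Xi_0=F_0P_n\Gamma,\qquad \Xi_0'=\Xi_0+\mu_{n+1}^{-1/2}\phi_{n+1}\Gamma_{n+1}.
$$
Here $\Gamma$ has $r$ columns, rows $\Gamma_k$, and i.i.d. $\mathcal N(0,1/r)$ entries.

Fix $\epsilon>0$. There is a constant $C_\epsilon$, independent of $n$ and $N$, such that with probability at least $1-\epsilon$,
$$
\|\Xi_0\|_F,\ \|\partial_x\Xi_0\|_F,\ \|\Gamma_{n+1}\|\le C_\epsilon,\qquad M'\succeq M\succeq\frac{I}{C_\epsilon r^4}. \tag{23}
$$
The first three bounds follow from (6) and Markov's inequality. For the last, keep only the first $4r$ rows of $\Gamma$, and use $\mu_{4r}\le Cr^4$. The least singular value of a standard Gaussian $4r\times r$ matrix is at least $\sqrt r/2$ with probability at least $1-e^{-r/8}$ [18, Thm. II.13]. For the finitely many small $r$, it is positive almost surely.

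Work on the event (23), and allow $C_\epsilon$ to depend also on $t,\gamma,h$. Orthogonality of the $\phi_k$ and skew-symmetry of $\partial_x$ give
$$
\|M'-M\|\le C_\epsilon n^{-4},\qquad \|Y'-Y\|\le C_\epsilon n^{-2}.
$$
The representation $R_s=\pi^{-1/2}\int_0^\infty v^{-1/2}e^{-v(I+\tau(s)M)}dv$ shows that $\|R_s'-R_s\|\le\frac12\tau(s)\|M'-M\|$. So, for $s\le t$, the same difference bounds hold for $M_s$ and $Y_s$. Moreover, $M_s,M_s'\succeq I/(C_\epsilon r^4)$.

The solution of $M_sX+XM_s=D$ is $\int_0^\infty e^{-vM_s}De^{-vM_s}dv$. Its norm is at most $C_\epsilon r^4\|D\|$, and the same holds with $M_s'$. Apply this first to $\omega_s$ and then to $\omega_s'-\omega_s$:
$$
\|\omega_s\|\le C_\epsilon r^4,\qquad \|\omega_s'-\omega_s\|\le C_\epsilon r^4\big(n^{-2}+r^4n^{-4}\big)\le C_\epsilon c^4 .
$$
The matrices $O_s,O_s'$ are orthogonal, so $\|O_t'-O_t\|\le t\sup_{s\le t}\|\omega_s'-\omega_s\|$. It follows that $\|\Xi_t'-\Xi_t\|_F\le C_\epsilon c^4$ on the event (23).

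On its complement, use $\|\Xi_t\|_F\le\|\Xi_0\|_F$ and $\mathsf E\|\Xi_0\|_F^4\le3(\operatorname{Tr}\Sigma_0)^2$, and likewise for $\Xi'$. Altogether,
$$
\mathsf E\|\Xi_t'-\Xi_t\|_F^2\le C_\epsilon c^8+C\sqrt\epsilon .
$$
By exchangeability, this also bounds $\mathsf E\|\xi_t^i-(\xi_t^i)'\|^2$, where $\xi^i$ now denotes the error process of particle $i$. Choose $\epsilon$, and then $c$, so that the bound is at most $(\delta(t)/10)^2$.

2) *The mean-field copies are far apart.* Put $\eta^i=\bar X_t^i-N^{-1}\sum_j\bar X_t^j$. The error processes of the mean-field copies are i.i.d. and centered, so
$$
\mathsf E\|\eta^i-(\eta^i)'\|^2=\Big(1-\frac1N\Big)\mathsf E\|\xi_t^n-\xi_t^{n+1}\|^2 .
$$
Since $n\ge4/c^2$, Thm. 1(i) shows that this is at least $(0.6\,\delta(t))^2$ if $c$ is small enough.

3) *Conclusion.* Subtracting the average over $i$ from $X_t^i-\bar X_t^i$ gives $\xi_t^i-\eta^i$, and does not increase the sum of squares. By exchangeability,
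$$
\mathsf E\|\xi_t^i-\eta^i\|^2\le\operatorname{err}_{\rm chaos}(n,N)^2,
$$
and similarly for the second system. The triangle inequality now gives
$$
0.6\,\delta(t)\le\operatorname{err}_{\rm chaos}(n,N)+\operatorname{err}_{\rm chaos}(n+1,N)+0.1\,\delta(t),
$$
which proves the claim. ∎

## References

[1] A. Taghvaei and P. G. Mehta, "An optimal transport formulation of the ensemble Kalman filter," arXiv:1910.02338, 2019.

[2] A. Taghvaei and P. G. Mehta, "A survey of feedback particle filter and related controlled interacting particle systems (CIPS)," arXiv:2301.00935, 2023.

[3] F. J. N. Jorgensen and Y. M. Marzouk, "Exact affine conditioning beyond Gaussians: a unique characterization of the ensemble Kalman update," arXiv:2510.00158, 2025.

[4] E. Kwiatkowski and J. Mandel, "Convergence of the square root ensemble Kalman filter in the large ensemble limit," *SIAM/ASA J. Uncertain. Quantif.*, vol. 3, 2015.

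[5] O. Al Ghattas and D. Sanz-Alonso, "Non-asymptotic analysis of ensemble Kalman updates: effective dimension and localization," arXiv:2208.03246, 2022.

[6] F. J. N. Jorgensen, R. Baptista, F. Hoffmann, and Y. Marzouk, "Quantitative Wasserstein propagation of chaos for transport ensemble filters," arXiv:2606.25346, 2026.

[7] J. A. Cuesta-Albertos, C. Matrán-Bea, and A. Tuero-Díaz, "On lower bounds for the $L^2$-Wasserstein metric in a Hilbert space," *J. Theoret. Probab.*, vol. 9, 1996.

[8] J.-D. Benamou and Y. Brenier, "A computational fluid mechanics solution to the Monge–Kantorovich mass transfer problem," *Numer. Math.*, vol. 84, 2000.

[9] S. Lisini, "Characterization of absolutely continuous curves in Wasserstein spaces," *Calc. Var. Partial Differential Equations*, vol. 28, 2007.

[10] A. Uhlmann, "Parallel transport and 'quantum holonomy' along density operators," *Rep. Math. Phys.*, vol. 24, 1986.

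[11] M. Abdelgalil and T. T. Georgiou, "The holonomy of optimal mass transport: the Gaussian-linear case," *IEEE Trans. Automat. Control*, 2025.

[12] G. Ciampa, G. Crippa, and S. Spirito, "Smooth approximation is not a selection principle for the transport equation with rough vector field," *Calc. Var. Partial Differential Equations*, vol. 59, 2020.

[13] B. Simon, "The classical moment problem as a self-adjoint finite difference operator," *Adv. Math.*, vol. 137, 1998.

[14] S. Schechter, "On the inversion of certain matrices," *Math. Tables Aids Comput.*, vol. 13, 1959.

[15] G. Evensen, "Sampling strategies and square root analysis schemes for the EnKF," *Ocean Dynamics*, vol. 54, 2004.

[16] D. T. Pham, "Stochastic methods for sequential data assimilation in strongly nonlinear systems," *Mon. Weather Rev.*, vol. 129, 2001.

[17] K.-J. Engel and R. Nagel, *One-Parameter Semigroups for Linear Evolution Equations*. Springer, 2000.

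[18] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. I. North-Holland, 2001.
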